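# The weakest selectable signals in partially functional linear regression with many correlated curves

Claude

*Autonomous unpublished manuscript*

## Summary

A scalar response is regressed on $d$ curves and $p$ scalar covariates, of which at most $g$ and $q$ are active. The joint covariance is well conditioned but otherwise unknown. We determine how much variance an active predictor must contribute for the active set to be recoverable from $n$ observations. With eigenvalue decay $v^{-2\alpha}$, the thresholds for curves and for scalars are

$$
\left(\frac{\log^{1/2}d}{n}\right)^{4\alpha/(4\alpha+1)}+\frac{\log d}{n}+\frac{g^{2\alpha+1}}{n^{2\alpha}},
\qquad\qquad
\frac{\log p}{n}+\frac{g^{2\alpha+1}}{n^{2\alpha}} .
$$

The common last term is sharp up to a factor $\exp\{O(\log^{1/2}n)\}$, and we show that a factor of this form is really present. The other terms are sharp up to constants. The thresholds are attained in polynomial time, with no irrepresentable or eigenvalue spacing condition. Curves can therefore be selected at signal levels too low for their slopes to be estimated. On the other hand, once $g$ exceeds $n^{2\alpha/(2\alpha+1)}$ by a power of $n$, arbitrarily weak correlation conceals effects of constant size.

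*Some key words:* Confounding; Functional principal component; Minimax lower bound; Support recovery; Variable selection.

## 1. Introduction

Kong et al. (2016) posed the problem of selecting functional and scalar predictors simultaneously in the model

$$
Y=\sum_{j=1}^d\langle X_j,\beta_j\rangle+\sum_{l=1}^p Z_l\gamma_l+\epsilon. \tag{1}
$$

They showed that a penalized principal component fit has a local minimizer with the correct support, when $d$ is fixed and the nonzero slopes stay bounded away from zero. Selection among a growing number of curves was studied by Fan et al. (2015) and, under a functional irrepresentable condition, by Guo et al. (2023). See also Guo et al. (2026) and, for generalized models, arXiv:2612.26656. The optimality theory in this literature, including Lv et al. (2021), concerns estimation and prediction. For selection we know only of sufficient conditions. We ask how weak an effect can be selected by any method, how many active curves can be tolerated, and whether the limit is computationally attainable.

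Two parts of the answer have known analogues. The order $n^{-1}\log p$ is the usual one for scalar covariates (Wainwright, 2009). In white noise models, nonparametric components can be selected at a testing rate that is faster than the estimation rate (Comminges & Dalalyan, 2012; Ingster & Stepanova, 2014). The closest result for dependent designs is that of Wahl (2014), who selects additive components by an exhaustive comparison of projections.

Correlated curves raise two further difficulties. First, a slope at the testing rate cannot be estimated, so its influence on other predictors cannot be removed by subtracting an estimate. We project it out, using a long expansion to adjust for a curve and a short one to assess it. Secondly, least squares can adjust for only about $n/g$ components of each active curve. The omitted components carry variance of order $g(g/n)^{2\alpha}$, and they may be jointly correlated with one inactive predictor. We prove that no method removes this confounding by more than a subpolynomial factor.

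Our search adapts subspace pursuit (Dai & Milenkovic, 2009), with enlarged working sets as in Jain et al. (2014) and decreasing thresholds as in Ndaoud (2020). Impossibility results for dense regression with unknown covariance were obtained by Verzelen & Gassiat (2018); see also Lu (2026). We give a direct proof of the version needed here by conditioning one joint density in two ways, in the spirit of the planting argument of Achlioptas & Coja-Oghlan (2008). Theorem 3 uses the idea of estimating polynomials of the covariance without bias, as in Kong & Valiant (2018).

## 2. Regularity Conditions

We observe $n$ independent copies of (1). All variables are centred and the curves are fully observed. Put $X_{d+l}=Z_l$ and $\beta_{d+l}=\gamma_l$, so that one index $j$ covers both kinds of predictor, and assume that the scalars have positive variance. Let $K_j$ be the covariance operator of $X_j$, with eigenvalues $w_{j1}\ge w_{j2}\ge\cdots$ and eigenfunctions $\phi_{jv}$. Define

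$$
s_j^2=\operatorname{var}\langle X_j,\beta_j\rangle,\qquad S_0=\{j:s_j>0\}.
$$

Fix $\alpha>1/2$ and $\kappa>1$. Let $1\le g\le d$, $1\le q\le p$ and $0<\rho_f,\rho_s\le1$. The class $\mathcal P$ consists of the distributions satisfying the following conditions.

(A1) For all $j$ and $v$, $w_{jv}\le v^{-2\alpha}$ and $\|\beta_j\|\le1$.

(A2) Every variable $U=\sum_j\langle X_j,f_j\rangle$ satisfies $E(e^U)\le\exp\{\kappa E(U^2)\}$ and

$$
\kappa^{-1}\sum_j\operatorname{var}\langle X_j,f_j\rangle\le E(U^2)\le\kappa\sum_j\operatorname{var}\langle X_j,f_j\rangle .
$$

(A3) The error is independent of the predictors, and $E(e^{t\epsilon})\le e^{\kappa t^2}$ for all $t$.

(A4) The set $S_0$ contains at most $g$ curves, each with $s_j^2\ge\rho_f$, and at most $q$ scalars, each with $s_j^2\ge\rho_s$.

Condition (A1) includes the reproducing kernel setting of Cai & Yuan (2012), on applying the square root of the kernel operator to each curve. For example, covariance eigenvalues $O(v^{-a})$ and slopes in a Sobolev ball of order $s$ give $2\alpha=a+2s$ after rescaling, whatever the eigenfunctions. Condition (A2) imposes no sparsity or separability on the cross-covariances, and $\kappa$ may be arbitrarily large.

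For a permitted error probability $0<\delta\le1/10$, set $L_f=\log(d/\delta)$, $L_s=\log(p/\delta)$ and

$$
\psi_f=\left(\frac{L_f^{1/2}}n\right)^{4\alpha/(4\alpha+1)}+\frac{L_f}n,\qquad
\psi_s=\frac{L_s}n,\qquad
\Gamma=g\left(\frac gn\right)^{2\alpha}.
$$

Write $\rho_j$ for $\rho_f$ or $\rho_s$ according to the type of predictor $j$. Let $\rho(J)=\sum_{j\in J}\rho_j$ and $\rho_*=\min(\rho_f,\rho_s)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $\kappa$.

## 3. Selection Procedure

The procedure uses a large integer constant $B$ and two truncation levels,

$$
m=\lfloor c_1n/g\rfloor,\qquad k=\min\{m,\lfloor c_2n^2\rho_f^2/L_f\rfloor\},
$$

where $c_1$ and $c_2$ are small constants. Divide the sample into four parts of size $n_0=\lfloor n/4\rfloor$.

From the first part, compute the leading $m$ principal components of each curve, omitting any with zero eigenvalue. A scalar is its own single score. Using the empirical inner product of the second part, orthonormalize the scores of each predictor in order. This gives score vectors $\xi_j$, which we stack into $\xi$. A superscript $\circ$ on a vector sets all but the first $k$ coordinates of each block to zero.

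Let $\Xi$ and $y$ be the score matrix and response vector in one of the last two parts. For a set $S$ of predictors, let $\hat\theta(S)$ be the least squares coefficient vector supported on $S$, and put

$$
\hat u_j(S)=
\begin{cases}
\hat\theta_j(S)^\circ,& j\in S,\\
\big[n_0^{-1}\Xi_j^{\mathrm T}\{y-\Xi\hat\theta(S)\}\big]^\circ,& j\notin S.
\end{cases} \tag{2}
$$

The two parts give two versions, $\hat u'$ and $\hat u''$. Our statistic is $T_j(S)=\langle\hat u_j'(S),\hat u_j''(S)\rangle$.

Start from $S=\emptyset$ and $\Delta=g+q$. While $\Delta\ge\rho_*$, carry out the following round.

*Step* 1. Set $t_f=\max(\rho_f,\Delta/g)$ and $t_s=\max(\rho_s,\Delta/q)$. Define $t_j$ and $t(J)$ in the same way as $\rho_j$ and $\rho(J)$.

*Step* 2. Repeat $B$ times: add to $S$ the $\lfloor\Delta/t_f\rfloor$ curves and the $\lfloor\Delta/t_s\rfloor$ scalars outside $S$ with the largest $T_j(S)$. If fewer of a type remain, add all of them.

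*Step* 3. Retain only those $j\in S$ with $T_j(S)>t_j/128$, and halve $\Delta$.

The final set is $\hat S$. Under the conditions of Theorem 1, the search requires $O(\log n)$ least squares fits.

## 4. Main Results

**Theorem 1.** *There are choices of $B,c_1,c_2$ and constants $c,C$ with the following property. If $gL_f+qL_s\le cn$ and*

$$
\rho_f\ge C(\psi_f+\Gamma),\qquad \rho_s\ge C(\psi_s+\Gamma),
$$

*then $\operatorname{pr}(\hat S\ne S_0)\le\delta$ throughout $\mathcal P$.*

The converse covers all selectors, whatever their computational cost.

**Theorem 2.** *Let $g\le n$ and $\rho_f,\rho_s\le1/16$. Suppose that some selector recovers $S_0$ with probability at least $1-\delta$ under every Gaussian member of $\mathcal P$. Then*

(a) *$\rho_f\ge c\psi_f$ and $\rho_s\ge c\psi_s$;*

(b) *for $n\ge C$ and every integer $1\le r\le\log^{1/2}n$,*

$$
\rho_*\ge c^r\min(1,\Gamma n^{-4\alpha/r}).
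$$

*In particular, $\rho_*\ge\min(1,\Gamma)\exp(-C\log^{1/2}n)$.*

When $\Gamma=O\{\min(\psi_f,\psi_s)\}$, the two theorems agree up to constants. Selection then requires no more signal than it would with independent predictors of which only one is active. If $L_f=o(n^{1/(2\alpha+1)})$, the threshold $\psi_f$ is of smaller order than $n^{-2\alpha/(2\alpha+1)}$, the minimax prediction error for a single slope (Cai & Yuan, 2012).

If $\Gamma\ge n^\vartheta$ for a fixed $\vartheta>0$, the choice $r=\lceil4\alpha/\vartheta\rceil$ bounds $\rho_*$ away from zero. This holds for $\kappa$ arbitrarily close to one. The proof shows that it persists when the status of only one scalar is in doubt. The obstruction comes from correlation: for uncorrelated predictors, Bernstein's inequality shows that marginal covariances identify the scalars once $\rho_s\ge C(g+q)L_s/n$.

For illustration, Brownian predictors and slopes with one square-integrable derivative give $\alpha=2$. Let $d$ and $p$ be polynomial in $n$, and ignore subpolynomial factors. The scalar threshold is $n^{-1}$ until $g=n^{3/5}$, and the functional threshold is $n^{-8/9}$ until $g=n^{28/45}$. Each then equals $g^5/n^4$, which reaches a constant at $g=n^{4/5}$.

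The subpolynomial factor in Theorem 2(b) cannot be removed.

**Theorem 3.** *Fix $0<\vartheta<1$. Suppose that $d,p,\delta^{-1}\le n^{1/\vartheta}$, $q\le n^{1-\vartheta}$ and $\Gamma\le1$. There is $c=c(\alpha,\kappa,\vartheta)>0$ such that, for large $n$, a polynomial-time selector has error probability at most $\delta$ throughout $\mathcal P$ whenever*

$$
\rho_f\ge n^\vartheta\psi_f+\Gamma e^{-c\log^{1/2}n},\qquad
\rho_s\ge n^\vartheta\psi_s+\Gamma e^{-c\log^{1/2}n}.
$$

In this range, a threshold whose term $\Gamma$ dominates by a power of $n$ therefore lies between $\Gamma e^{-C\log^{1/2}n}$ and $\Gamma e^{-c\log^{1/2}n}$.

Kong et al. (2016) measure the smoothness of a slope in the unknown eigenbasis. The procedure also exploits smoothness of that kind.

**Corollary 1.** *Restrict $\mathcal P$ by requiring, for each curve, that $w_{jv}\ge v^{-2\alpha}/\kappa$ and $|\langle\beta_j,\phi_{jv}\rangle|\le v^{-b}$, where $b>\alpha+1/2$. Then Theorems 1 and 2(a) hold with $\alpha$ replaced in $\psi_f$ by $\alpha'=\alpha+b-1/2$, and with constants also depending on $b$. For fixed $d$ and $\delta$, and $q\log(2p)=o(n)$, the thresholds have the exact orders $n^{-4\alpha'/(4\alpha'+1)}$ and $n^{-1}\log(2p)$.*

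We have not determined the constant multiplying $\log^{1/2}n$. The procedures take the parameters of the class as inputs, and discretely observed curves are not treated.

## 5. Auxiliary Lemmas

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert space or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We use two published inequalities.

(F1) Let a centred random element be sub-Gaussian in the sense of (A2), with covariance of norm at most one and trace at most $h$. Let $x\ge1$ and $h+x\le n$. With probability at least $1-e^{-x}$, the empirical second moment operator of $n$ copies is within $C\{(h+x)/n\}^{1/2}$ of the covariance in operator norm (Koltchinskii & Lounici, 2017).

(F2) Let $\epsilon'$ and $\epsilon''$ be independent vectors of independent errors satisfying (A3), and let $M$ be a fixed matrix of rank at most $h$. With probability at least $1-2e^{-x}$, $|\epsilon'^{\mathrm T}M\epsilon''|\le C\|M\|\{(hx)^{1/2}+x\}$. This is a case of the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

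Lemma 1 reduces (1) to a grouped linear model. Moments involving $\xi$ are conditional on the first two parts of the sample.

**Lemma 1.** *Let $m\ge1$ be any truncation level with $m+L_f+L_s\le cn$. With probability at least $1-\delta/4$, the following statements hold.*

(a) *Each $\operatorname{cov}(\xi_j)$ has eigenvalues in $[1/2,2]$, and $\Sigma=\operatorname{cov}(\xi)$ has eigenvalues in $[1/\nu,\nu]$, where $\nu=2\kappa$.*

(b) *There is a vector $\theta$ supported on $S_0$ such that $Y=\xi^{\mathrm T}\theta+e+\epsilon$. Here $e$ is the sum over active curves of $e_j=\langle X_j,\beta_j\rangle-\xi_j^{\mathrm T}\theta_j$, and*

$$
E(e_j^2)\le Cm^{-2\alpha},\qquad E(e^2)\le Cgm^{-2\alpha},\qquad
\sum_{v>k}\theta_{jv}^2\le Ck^{-2\alpha}\quad(1\le k\le m).
$$

(c) *In the class of Corollary 1, the last bound may be replaced by $C(k^{-2\alpha'}+L_f/n)$.*

The next lemma is deterministic. Let $\theta(S)$ minimize $(\theta-t)^{\mathrm T}\Sigma(\theta-t)$ over vectors $t$ supported on $S$, and let $R(S)$ be the minimum. Then

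$$
|\theta_{S^c}|^2\le|\theta-\theta(S)|^2\le\nu R(S)\le\nu^2|\theta_{S^c}|^2. \tag{3}
$$

The population version of (2) is $u_j(S)=\theta_j(S)^\circ$ for $j\in S$, and $u_j(S)=[\Sigma\{\theta-\theta(S)\}]_j^\circ$ otherwise. Call a set *admissible* if it has at most $(2B+2)g$ curves and $(2B+2)q$ scalars.

**Lemma 2.** *There are an integer $B$ and a number $\eta>0$, depending only on $\nu$, with the following property. Suppose that*

$$
s_j^2/4\le|\theta_j^\circ|^2\le|\theta_j|^2\le4s_j^2,\qquad
|\theta_j-\theta_j^\circ|^2\le\eta|\theta_j|^2\qquad(j\in S_0). \tag{4}
$$

*Run Steps 1–3 with any statistics such that, at each admissible set $S$ visited and for every admissible $J$,*

$$
\Big|\sum_{j\in J}T_j(S)-|u_J(S)|^2\Big|
\le\tfrac14|u_J(S)|^2+\eta\{R(S)+\rho(S\triangle S_0)+\rho(J)+\rho_*\}. \tag{5}
$$

*Then every visited set is admissible and $\hat S=S_0$.*

The last lemma constructs two regressions that cannot be told apart.

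**Lemma 3.** *Let $1\le r\le\log^{1/2}n$ and $N\ge n^{1+2/r}$ be integers, and let $0<a\le1$. There are numbers $\pi\in[c^r,1]$ and $\sigma^2\le2$, and a random pair $(\Psi,\chi)$, with the following properties.*

(a) *The matrix $\Psi$ is a covariance matrix of order $N+1$ with eigenvalues in $[1,\min(\kappa,2)]$. The vector $\chi\in\mathbb R^N$ has a rotation-invariant law, and $|\chi|\le1$.*

(b) *Given $(\Psi,\chi)$, draw $n$ independent copies of*

$$
(x,z)\sim N(0,\Psi),\qquad y=\pm a(\chi^{\mathrm T}x+\pi z)+\epsilon,
$$

*where $\epsilon\sim N(0,\sigma^2)$ is independent of $(x,z)$. The total variation distance between the two marginal laws of the sample, one for each sign, tends to zero uniformly in $r$, $N$ and $a$.*

## 6. Proof of Lemmas

*Proof of Lemma* 1. Fix a curve and suppress $j$. For $k\le m$, let $\lambda=k^{-2\alpha}$. The element $(K+\lambda)^{-1/2}X$ has covariance trace $\sum_vw_v/(w_v+\lambda)\le Ck$. By (F1) with $x=k+3L_f$,

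$$
\|(K+\lambda)^{-1/2}(\hat K-K)(K+\lambda)^{-1/2}\|\le C\{(k+L_f)/n\}^{1/2}\le1/2 \tag{6}
$$

for all curves and all $k\le m$, except with probability at most $\delta^3$. Let $P_k$ project on the first $k$ retained components and put $Q=I-P_k$. Using (6) twice,

$$
\|(K+\lambda)^{1/2}Q\|^2\le2(\hat w_{k+1}+\lambda)\le3(w_{k+1}+\lambda)\le6\lambda. \tag{7}
$$

The retained components are almost surely orthogonal to the null space of $K$, so their scores have nonsingular covariance. Apply (F1) to the whitened scores of each predictor in the second part, with $x=3L_f$ or $x=3L_s$. This proves the first claim of (a), and (A2) gives the second.

For an active curve, define $\theta_j$ by $\xi_j^{\mathrm T}\theta_j=\langle X,P_m\beta\rangle$. Scalars leave no remainder. The bounds on $e_j$ and $e$ follow from (7) with $k=m$ and from (A2). The variable $\langle X,P_k\beta\rangle$ is a combination of the first $k$ scores. Hence

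$$
\sum_{v>k}\theta_{jv}^2\le2\operatorname{var}\langle X,(P_m-P_k)\beta\rangle\le12\lambda\|Q\beta\|^2, \tag{8}
$$

which completes (b).

For (c), let $\Pi$ project on the eigenfunctions with $w_v>4\lambda$. Then $\|(I-\Pi)\beta\|^2\le Ck^{1-2b}$, and $\|\hat KQ\|\le2\lambda$ by (7). In the identity

$$
QK^{1/2}\Pi=Q(K-\hat K)K^{-1/2}\Pi+(\hat KQ)(QK^{1/2}\Pi)(K^{-1}\Pi),
$$

the last term has norm at most half that of the left side. Thus (6) and (7) give $\|QK^{1/2}\Pi\|^2\le C\lambda(k+L_f)/n\le CL_f/n$. Since $\|K^{-1/2}\beta\|\le C$, it follows that $\|Q\beta\|^2\le C(k^{1-2b}+L_f/n)$. Substitute this in (8). □

*Proof of Lemma* 2. We show that each round starts with

$$
\sum_{j\in S_0\setminus S}s_j^2\le\Delta,\qquad t(S\setminus S_0)\le\Delta. \tag{9}
$$

This is true initially because $s_j\le1$. It forces $S=S_0$ once $\Delta<\rho_*$.

Assume (9). Each addition in Step 2 increases $t(S\setminus S_0)$ by at most $2\Delta$. All sets visited in the round are therefore admissible, and they satisfy $\rho(S\triangle S_0)\le(2B+2)\Delta$ and $R(S)\le4\nu\Delta$. The last term in (5) is consequently at most $\eta'\Delta+\eta\rho(J)$, where $\eta'=(4\nu+2B+3)\eta$.

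Consider one addition, of a set $J$, and let $M=S_0\setminus S$. By (9) and (A4), $M$ has at most $\lfloor\Delta/t_f\rfloor$ curves and $\lfloor\Delta/t_s\rfloor$ scalars. Extend $M$ to a set $M'$ outside $S$ with the same numbers of each type as $J$. Then $\sum_JT_j\ge\sum_{M'}T_j$ and $\rho(J)=\rho(M')\le2\Delta$. Applying (5) to both sets gives

$$
|u_J|^2\ge\tfrac35|u_M|^2-4\eta'\Delta .
$$

The vector $h=\Sigma\{\theta-\theta(S)\}$ vanishes on $S$ and satisfies $|h|^2\le\nu R(S)$. By (3) and (4),

$$
R(S)=\langle h_M,\theta_M\rangle\le(|u_M|+\eta^{1/2}|h|)|\theta_M|
\le\{\nu R(S)\}^{1/2}|u_M|+\eta^{1/2}\nu R(S).
$$

For small $\eta$, it follows that $|u_M|^2\ge R(S)/(4\nu)$. The candidate $\theta(S)+u_J/\nu$ shows that $R(S\cup J)\le R(S)-|u_J|^2/\nu$. Therefore

$$
R(S\cup J)\le\{1-1/(7\nu^2)\}R(S)+4\eta'\Delta .
$$

Choose $B$ large and then $\eta$ small. By (3), the set entering Step 3 satisfies $|\theta(S)-\theta|^2\le\Delta/1000$.

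Let $J$ now be the set of inactive predictors retained in Step 3. Then $|u_J|^2\le\Delta/1000$, and (5) gives

$$
t(J)/128\le\Delta/800+\eta'\Delta+\eta t(J).
$$

Hence $t(J)\le\Delta/2$.

The active predictors absent after Step 3 fall into three groups. Those already absent before Step 3 have total signal at most $4\Delta/1000$. Those with $s_j^2<t_j/8$ must have $t_j=\Delta/g$ or $t_j=\Delta/q$, so their total signal is at most $\Delta/4$. Let $J$ contain the rest, and put $x=\sum_Js_j^2$. Then $|u_J|^2\ge x/8-\Delta/1000$ and $\rho(J)\le x$. Since these predictors were dropped, (5) yields

$$
\tfrac34(x/8-\Delta/1000)-\eta'\Delta-\eta x\le t(J)/128\le x/16 .
$$

For small $\eta$ this gives $x\le\Delta/8$. The three totals sum to less than $\Delta/2$. The weights $t_j$ do not increase when $\Delta$ is halved, so (9) is preserved. □

*Proof of Lemma* 3. Let $\tau\le1/5$ be a small positive constant depending on $\kappa$. Let $\iota_0,\ldots,\iota_r$ be the standard basis of $\mathbb R^{r+1}$, and let $D$ have columns $\tau(\iota_i-\iota_{i-1})$, $i=1,\ldots,r$. Thus $\|D\|\le2\tau$ and $DD^{\mathrm T}$ is tridiagonal. For matrices $\zeta$, $W$ and $\omega$ of sizes $n\times(r+1)$, $n\times N$ and $N\times r$, define

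$$
F=\exp\Big\{-\tfrac12\big(\|\zeta\|_F^2+\|\zeta D\|_F^2+\|W\|_F^2+N\|\omega\|_F^2\big)+\operatorname{tr}(D^{\mathrm T}\zeta^{\mathrm T}W\omega)\Big\}.
$$

Put $H=WW^{\mathrm T}/N-I$ and, for a large constant $C_1$,

$$
\mathcal A=\{\|\omega\|\le2\},\qquad \mathcal B=\{\|H\|\le C_1(n/N)^{1/2}\}.
$$

Let $\mu_1$ and $\mu_2$ be the probability measures with densities proportional to $F1_{\mathcal A}$ and $F1_{\mathcal B}$. The conditional laws computed next show that both are well defined for large $n$. Below, $G$ denotes an independent standard Gaussian matrix of the appropriate size.

Under $\mu_1$, condition on $\omega$ and complete the square in $W$. The rows of $\zeta$ are independent centred Gaussian vectors with precision $I+D(I-\omega^{\mathrm T}\omega)D^{\mathrm T}\succeq I/2$, and

$$
W=\zeta D\omega^{\mathrm T}+G .
$$

With probability tending to one, $\|\zeta D\omega^{\mathrm T}\|\le Cn^{1/2}$ and the singular values of $G$ are within $2n^{1/2}$ of $N^{1/2}$. Hence $\mu_1(\mathcal B)\to1$.

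Under $\mu_2$, condition on $W$ and complete the square in $\omega$. The vector $\operatorname{vec}(\zeta)$ is centred Gaussian with precision $I-DD^{\mathrm T}\otimes H\succeq I/2$, and

$$
\omega=N^{-1}W^{\mathrm T}\zeta D+N^{-1/2}G .
$$

The first term has expected squared norm $O(nr/N)=o(1)$, and the norm of the second tends to one. Hence $\mu_2(\mathcal A)\to1$. The two measures coincide after conditioning on $\mathcal A\cap\mathcal B$, so their total variation distance tends to zero.

Let $\zeta_0,\ldots,\zeta_r$ be the columns of $\zeta$. The observed sample consists of $W$, whose rows are the copies of $x$, and the two vectors

$$
z=\tau\zeta_0+G_1,\qquad y=\pm a\zeta_r+G_2,
$$

where $G_1$ and $G_2$ are independent standard Gaussian vectors. Under $\mu_2$ and given $W$, the pair $(z,y)$ is centred Gaussian with covariance at least $I$. Only its cross-covariance block depends on the sign. Because $DD^{\mathrm T}$ is tridiagonal, the Neumann series gives

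$$
\operatorname{cov}(\zeta_0,\zeta_r\mid W)=\sum_{i\ge r}\{(DD^{\mathrm T})^i\}_{0r}H^i .
$$

The Frobenius norm of this matrix is at most $2n^{1/2}C_1^r(n/N)^{r/2}\le2C_1^rn^{-1/2}$, which tends to zero. The Kullback–Leibler divergence between the two conditional Gaussian laws is bounded by a constant times its square. The two signs are thus asymptotically indistinguishable under $\mu_2$, and hence under $\mu_1$.

It remains to identify the regression. Under $\mu_1$ and given $\omega$, the subjects are independent and identically Gaussian. The covariance $\Psi$ of $(x,z)$ lies between $I$ and $(1+C\tau^2)I$. Given $(x,z)$, the corresponding row of $\zeta$ has precision and mean

$$
\Omega=I+DD^{\mathrm T}+\tau^2\iota_0\iota_0^{\mathrm T},\qquad
\Omega^{-1}(D\omega^{\mathrm T}x+\tau\iota_0z).
$$

The regression of $y$ therefore has the stated form, with

$$
\chi=\omega D^{\mathrm T}\Omega^{-1}\iota_r,\qquad
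\pi=\tau(\Omega^{-1})_{0r}=\frac{\tau^{2r+1}}{\det\Omega},\qquad
\sigma^2=1+a^2(\Omega^{-1})_{rr}.
$$

Neither $\pi$ nor $\sigma^2$ depends on $\omega$. Hadamard's inequality gives $\det\Omega\le2^{r+1}$, so $\pi\ge(\tau^3/4)^r$. Also $|\chi|\le4\tau\le1$. Finally, $F1_{\mathcal A}$ is unchanged by $(W,\omega)\mapsto(WO^{\mathrm T},O\omega)$ for orthogonal $O$, so the law of $\chi$ is rotation invariant. □

## 7. Proofs of Main Theorems

*Proof of Theorem* 1. Take $B$ and $\eta$ from Lemma 2, and let $\eta_1$ be a sufficiently small multiple of $\eta$. Choose $c_1,c_2,c$ small and then the constant $C$ of the theorem large. We have $k\ge1$ and

$$
k^{-2\alpha}\le m^{-2\alpha}+\{2L_f/(c_2n^2\rho_f^2)\}^{2\alpha}.
$$

The assumed lower bounds on $\rho_f$ and $\rho_s$ therefore make $k^{-2\alpha}/\rho_f$ and $gm^{-2\alpha}/\rho_*$ as small as we wish. On the event of Lemma 1, condition (4) holds and

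$$
E(e^2)\le\eta_1\rho_*,\qquad \{(kL_f)^{1/2}+L_f\}/n\le\eta_1\rho_f,\qquad L_s/n\le\eta_1\rho_s. \tag{10}
$$

We verify (5) for all admissible $S$ and $J$ simultaneously.

Since $gm+gL_f+qL_s\le(c_1+c)n$, (F1) and a union bound give the following with probability at least $1-\delta/4$. In both of the last two parts, the Gram matrix of every union of three admissible sets is within $\eta_1$ of its expectation in operator norm. In addition, the empirical mean of $e^2$ is at most $2\eta_1\rho_*$. Condition on all the predictors, on this event.

Write (2) as $\hat u_J(S)=A_J(S)y$. The Gram matrix bounds give $\|A_J(S)\|\le Cn^{-1/2}$. Empirical and population least squares both reproduce $\theta_S$ exactly, so

$$
|A_J(S)\Xi\theta-u_J(S)|\le C\eta_1|\theta_{S^c}|.
$$

The conditional mean $\bar u_J$ of $\hat u_J(S)$ consequently satisfies

$$
|\bar u_J-u_J(S)|^2\le C\eta_1\{R(S)+\rho_*\}. \tag{11}
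$$

With $M(S,J)=A_J'(S)^{\mathrm T}A_J''(S)$, we have

$$
\sum_{j\in J}T_j(S)-\langle\bar u_J',\bar u_J''\rangle
=\langle\bar u_J'',A_J'\epsilon'\rangle+\langle\bar u_J',A_J''\epsilon''\rangle+\epsilon'^{\mathrm T}M(S,J)\epsilon''. \tag{12}
$$

Let $a_f$ be the number of curves in $S\triangle S_0$ plus the number in $J$. Define $a_s$ likewise for scalars, and put $x(S,J)=a_fL_f+a_sL_s$. At most $(2d)^{a_f}(2p)^{a_s}$ pairs have given counts. Summing over pairs with $J\ne\emptyset$ gives $\sum e^{-3x(S,J)}\le5\delta^3$. By (A3), the linear terms in (12) are therefore bounded simultaneously by $C(|\bar u_J'|+|\bar u_J''|)\{x(S,J)/n\}^{1/2}$.

A direct union bound for the bilinear term would multiply the dimension $k$ by $L_s$, so we first remove the scalars. Let $\bar S$ consist of the curves of $S$ and the scalars of $S_0$, and let $\bar J$ consist of the curves of $J$. The matrix $M(\bar S,\bar J)$ has rank at most $a_fk$, and $x(\bar S,\bar J)=a_fL_f$. By (F2), simultaneously over these pairs,

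$$
|\epsilon'^{\mathrm T}M(\bar S,\bar J)\epsilon''|\le Ca_f\{(kL_f)^{1/2}+L_f\}/n .
$$

Adding or deleting one scalar changes the linear map $y\mapsto\hat\theta(S)$ by a map of rank one. It therefore changes $A_{\bar J}(S)$ by a matrix of rank at most one. Hence $M(S,J)-M(\bar S,\bar J)$ has rank at most $2a_s$ and norm at most $C/n$. By (F2), its bilinear form is at most $Cx(S,J)/n$ in absolute value for all pairs.

These four families of bounds fail with total probability at most $40\delta^3\le\delta/2$. By (10), the right side of (12) is then at most

$$
C\{\Lambda+\Lambda^{1/2}(|\bar u_J'|+|\bar u_J''|)\},\qquad
\Lambda=\eta_1\{\rho(S\triangle S_0)+\rho(J)\},
$$

in absolute value. Together with (11) and Young's inequality, this gives (5) with $C\eta_1$ in place of $\eta$. Lemma 2 completes the proof. □

*Proof of Theorem* 2. (a) Take independent predictors, with standard normal scalars and curves $X_j=\sum_vv^{-\alpha}U_{jv}\phi_v$, where the $U_{jv}$ are standard normal and the $\phi_v$ are orthonormal. Under $P_0$, let $Y\sim N(0,1)$ be independent of the predictors. For some curve $j$, the selector returns $\{j\}$ with $P_0$-probability at most $\delta/d$.

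Let $k=\lfloor\rho_f^{-1/(2\alpha)}\rfloor$, and give $\theta\in\mathbb R^k$ independent symmetric entries $\pm(\rho_f/k)^{1/2}$. Put

$$
Y=\sum_{v\le k}\theta_vU_{jv}+\epsilon,\qquad \epsilon\sim N(0,1-\rho_f).
$$

These distributions belong to $\mathcal P$, since $\|\beta_j\|^2\le\rho_fk^{2\alpha}\le1$. Let $\mathcal L$ be the likelihood ratio of their mixture to $P_0$. With $\theta'$ an independent copy of $\theta$, a Gaussian integral gives

$$
E_0(\mathcal L^2)=E\{(1-\theta^{\mathrm T}\theta')^{-n}\}\le E\big(e^{2n|\theta^{\mathrm T}\theta'|}\big)
\le\min\big(e^{2n\rho_f},\,2e^{2n^2\rho_f^2/k}\big).
$$

By the Cauchy–Schwarz inequality, $(1-\delta)^2\le E_0(\mathcal L^2)\,\delta/d$. Thus $E_0(\mathcal L^2)\ge e^{L_f/2}$. Since $L_f\ge\log10$, we obtain $n\rho_f\ge cL_f$ and $n^2\rho_f^2\ge ckL_f$, which give $\rho_f\ge c\psi_f$. The same argument with a scalar and $k=1$ gives $\rho_s\ge c\psi_s$.

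(b) If $g=1$, then $\Gamma\le1/n$ and (a) suffices. Otherwise put

$$
g'=g-1,\qquad m=\lceil n^{1+2/r}/g'\rceil,\qquad N=g'm,\qquad a^2=\min\{1,g'(2m)^{-2\alpha}\}/16 .
$$

Apply Lemma 3, and divide $x$ and $\chi$ into $g'$ blocks of length $m$. Here $m\ge\exp(2\log^{1/2}n)$. Rotation invariance and chi-squared tail bounds give $\max_j|\chi_j|^2\le2/g'$, except with probability at most $2ne^{-cm}=o(1)$.

With independent standard normal variables $U_j$ and orthonormal functions $\phi_0,\ldots,\phi_m$, define

$$
X_j=\tfrac12U_j\phi_0+\tfrac12(2m)^{-\alpha}\sum_{v=1}^mx_{jv}\phi_v\quad(j\le g'),\qquad
Y=y+a\pi z+\tfrac14\sum_{j\le g'}U_j .
$$

Add one further predictor: the scalar $z/2$ if $\rho_*=\rho_s$, and the curve $z\phi_0/2$ otherwise. All remaining predictors are independent, Gaussian and inactive. This transformation of the sample does not depend on the sign or on $(\Psi,\chi)$.

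The bounds on $\Psi$ give (A2) and the eigenvalue bounds in (A1). Condition (A3) holds because $\sigma^2\le2$. On the above event, each of the $g'$ curves satisfies

$$
s_j^2\ge1/16,\qquad \|\beta_j\|^2=\tfrac14+4(2m)^{2\alpha}a^2|\chi_j|^2\le1 .
$$

The further predictor has coefficient zero under the minus sign. Under the plus sign it has coefficient $4a\pi\le1$ and signal at least $4a^2\pi^2$.

If $\rho_*\le4a^2\pi^2$, both distributions thus lie in $\mathcal P$ with prior probability tending to one. The selector would then identify the sign with error probability at most $1/10+o(1)$, contradicting Lemma 3. Hence $\rho_*>4a^2\pi^2\ge c^r\min(1,\Gamma n^{-4\alpha/r})$. The final assertion follows with $r=\lfloor\log^{1/2}n\rfloor$. □

*Proof of Theorem* 3. If $\Gamma\le1/n$, Theorem 1 applies. We may therefore assume that

$$
n^{(2\alpha-1)/(2\alpha+1)}\le g\le n^{2\alpha/(2\alpha+1)}.
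$$

For a small constant $c_3$ depending on $\alpha$ and $\vartheta$, set

$$
\Lambda=e^{\log^{1/2}n},\quad m=\lceil\Lambda n/g\rceil,\quad
k=\min\{m,\lceil n^{2/(4\alpha+1)}\rceil\},\quad r=\lfloor c_3\log^{1/2}n\rfloor .
$$

Since $m=o(n)$, Lemma 1 applies. Take $c<\min(2\alpha,2c_3/\nu^2)$. Then $k^{-2\alpha}=o(\rho_f)$, so (4) holds. We run Steps 1–3 with new statistics, computed from fresh batches of size $n_1=\lfloor n/\log^3n\rfloor$.

At a visited set $S$, use one batch to regress $Y$ on the scalars of $S$ and on the first $m_1=\lfloor c_1n_1/g\rfloor$ scores of each curve in $S$. Call the coefficient vector $\theta^{(0)}$. On $r$ further batches compute, in turn,

$$
\theta^{(i)}=\theta^{(i-1)}+(\nu n_1)^{-1}\big[\Xi^{\mathrm T}(y-\Xi\theta^{(i-1)})\big]_S,
$$

using all $m$ scores. Define $\hat u$ by (2), with $\theta^{(r)}$ in place of $\hat\theta(S)$ and with one more batch for the second line. Let $T_j(S)$ be the median of $\lceil C\log n\rceil$ independent copies of $\langle\hat u_j',\hat u_j''\rangle$, where $C$ may now depend on $\vartheta$. The whole search needs $O(\log^{5/2}n)$ batches, which are available.

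Write $R=R(S)$. Condition on the past and on the predictors in the initial batches. Except with probability exponentially small in $n_1$, their Gram matrices are well conditioned and the omitted regression terms have empirical mean square $O(R+gm_1^{-2\alpha})$. On this event,

$$
|E\theta^{(0)}-\theta(S)|^2\le C(R+\Gamma\log^{6\alpha}n),\qquad \operatorname{cov}(\theta^{(0)})\preceq Cn_1^{-1}I .
$$

The errors $h_i=\theta^{(i)}-\theta(S)$ satisfy

$$
h_i=(I-\Sigma_{SS}/\nu)h_{i-1}+E(\xi_Se)/\nu+N_i. \tag{13}
$$

The matrix in (13) has norm at most $1-\nu^{-2}$, and $|E(\xi e)|^2\le\nu E(e^2)\le C\Gamma\Lambda^{-2\alpha}$. The $N_i$ are martingale differences. By the fourth moment bounds implied by (A2) and (A3), the conditional covariance of $N_i$ is at most $Cn_1^{-1}(1+R+|h_{i-1}|^2)I$.

The dimension in (13) is $O(\Lambda n)$. Hence $V_i=1+R+E|h_i|^2$ satisfies $V_0\le\Lambda(1+R)$ and $V_i\le\Lambda^2V_{i-1}$ for large $n$. Iterating (13) and including the last batch, we obtain

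$$
|E\hat u-u(S)|^2\le C\{e^{-2r/\nu^2}(R+\Gamma\log^{6\alpha}n)+\Gamma\Lambda^{-2\alpha}\}=o(R+\rho_*), \tag{14}
$$

$$
\operatorname{cov}(\hat u_j)\preceq n^{-1}\Lambda^{2r+2}(1+R)I\preceq vI,\qquad v=n^{3c_3-1}(1+R).
$$

Let $k_j=k$ for curves and $k_j=1$ for scalars. For one pair of copies, let $b_j^2$ be the sum of their squared biases in block $j$. Their inner product has variance at most $v(|E\hat u_j'|^2+|E\hat u_j''|^2)+k_jv^2$. By Chebyshev's inequality, with probability at least $99/100$,

$$
\big|\langle\hat u_j',\hat u_j''\rangle-|u_j|^2\big|\le\tfrac14|u_j|^2+C(b_j^2+vk_j^{1/2}). \tag{15}
$$

By Hoeffding's inequality, except with probability at most $\delta/n$, at least three quarters of the pairs satisfy (15) for each $j$. At most one fifth have $b_j^2$ greater than five times its average $\bar b_j^2$ over the pairs. The median therefore satisfies (15) with $5\bar b_j^2$ in place of $b_j^2$.

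Now sum over an admissible $J$. By (14), $\sum_j\bar b_j^2=o(R+\rho_*)$. The quantity $n^{3c_3-1}\sum_Jk_j^{1/2}$ is at most $2n^{3c_3-\vartheta}\rho(J)$. It is also at most $Cn^{3c_3-1}(gm^{1/2}+q)$, which tends to zero for small $c_3$. Thus $v\sum_Jk_j^{1/2}=o\{\rho(J)+R\}$, and (5) follows. A union bound over the $O(\log n)$ visited sets and Lemma 2 complete the proof. □

*Proof of Corollary* 1. In the proof of Theorem 1, the first term of $\psi_f$ is used only to ensure $k\ge1$ and (4). Lemma 1(c) gives the same conclusions with $\alpha'$ in place of $\alpha$. In the proof of Theorem 2(a), take $k=\lfloor\rho_f^{-1/(2\alpha')}\rfloor$. The slope coefficients then have size $v^\alpha(\rho_f/k)^{1/2}\le v^{-b}$ for $v\le k$, as required. For fixed $d$, we have $\Gamma=o(1/n)$, which gives the last assertion. □
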